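# An isometric representation of triangular discriminations of all orders, and its uniqueness

Claude

*Autonomous unpublished manuscript*

Abstract— **Variational distance is an $L_1$-distance, triangular discrimination is the square of an $L_2$-distance, and triangular discrimination of order $\nu$ is the $2\nu$'th power of a metric. We construct one explicit map which turns all of these measures into powers of $L_{2\nu}$-distances, up to factors depending only on $\nu$. This determines all linear inequalities among triangular discriminations of a fixed order. We then show that the construction cannot be improved. For alphabets with at least three letters, and under a growth condition which holds for all bounded maps, every map with the same property is a mixture of multiples of ours. Under the same assumptions we obtain best possible lower bounds for the factors.**

Keywords— **Triangular discrimination, capacitory discrimination, variational distance, isometric embedding, Pick function.**

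## I. Introduction

Let $P=(p_i)$ and $Q=(q_i)$ be probability distributions over the alphabet $A=\{1,\dots,n\}$, $n\ge2$. Topsøe [13] expanded capacitory discrimination, and through it information divergence, in terms of the *triangular discriminations*

$$\Delta_\nu(P,Q)=\sum_{i=1}^n\frac{|p_i-q_i|^{2\nu}}{(p_i+q_i)^{2\nu-1}}. \tag{1}$$

Here $\Delta_{1/2}$ is the variational distance $V$, and $\Delta_1$ is denoted by $\Delta$. Two facts give these expansions a geometric meaning. Kafka, Österreicher and Vincze [10] proved that $\Delta_\nu^{1/(2\nu)}$ is a metric for $\nu\ge\frac12$. Christensen observed, cf. [13], that $\sqrt\Delta$ is hilbertian.

We ask how far these facts can be strengthened. Associate with $P$ the function

$$\Phi P(i,t)=\frac{p_i^2}{p_i^2+t^2};\qquad i\in A,\ t>0. \tag{2}$$

We shall see that, for all real $\nu>\frac14$ at once,

$$\sum_{i=1}^n\int_0^\infty|\Phi P-\Phi Q|^{2\nu}\,dt=\gamma_\nu\,\Delta_\nu(P,Q),\qquad \gamma_\nu=\int_0^\infty\frac{dv}{(1+v^2)^{2\nu}}. \tag{3}$$

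Thus each of the metrics above is an $L_{2\nu}$-metric, and the same map serves for all orders.

Most of the work goes into a converse. Let $n\ge3$, and suppose that a map satisfies identities like (3) for $\nu=\frac12,1,2,3,\dots$, on any $\sigma$-finite measure space. If its constants satisfy Carleman's growth condition, as they do when the map is bounded, then it is a mixture of multiples of $\Phi$. In particular, if such a map preserves $V$ and $\Delta$ exactly, it multiplies $\Delta_2$ by at least $\frac52$, $\Delta_3$ by at least $\frac{63}{8}$, and so on. A rescaling of $\Phi$ attains all these bounds.

Earlier work is reviewed in Section VI.

## II. Definitions and auxiliary facts

For $x,y\ge0$ and $\nu>0$, put

$$\theta(x,y)=\frac{x-y}{x+y},\qquad \delta_\nu(x,y)=(x+y)\,|\theta(x,y)|^{2\nu},$$

with $\theta(0,0)=0$. Then $\Delta_\nu(P,Q)=\sum\delta_\nu(p_i,q_i)$. By $\lambda$ we denote the product of counting measure on $A$ and Lebesgue measure on $(0,\infty)$.

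A *joint representation* is a map $T$ from the distributions over $A$ to the real measurable functions on a $\sigma$-finite measure space $(\Omega,m)$ such that

$$\int|TP-TQ|^{2\nu}\,dm=\kappa_\nu\,\Delta_\nu(P,Q);\qquad \nu=\tfrac12,1,2,3,\dots, \tag{4}$$

where the constants $0<\kappa_\nu<\infty$ do not depend on $P$ and $Q$. We call $T$ *tame* if

$$\sum_{\nu=1}^\infty\kappa_\nu^{-1/(2\nu)}=\infty. \tag{5}$$

For $P\ne Q$, (4) shows that $\kappa_\nu^{1/(2\nu)}$ converges to $\|TP-TQ\|_\infty/\max_i|\theta(p_i,q_i)|$, which may be infinite. So $T$ is tame if $TP-TQ$ is bounded for a single pair $P\ne Q$.

For the constants in (3) we have $\gamma_\nu^{1/(2\nu)}\to1$ and, when $2\nu$ is an integer,

$$\gamma_\nu=\frac\pi2\binom{4\nu-2}{2\nu-1}4^{1-2\nu}. \tag{6}$$

In particular, $\gamma_{1/2}=\pi/2$ and $\gamma_1=\pi/4$.

Four classical facts will be used.

*(a) Moments.* Suppose that two measures on $(0,\infty)$ have the same finite moments $k_\nu$ of orders $2\nu=2,4,\dots$, and that $\sum k_\nu^{-1/(2\nu)}=\infty$. Then the measures coincide.

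This is Carleman's criterion [2], applied after multiplying the measures by $w^2$ and symmetrizing them. The resulting shift of index is harmless. Indeed, with $b_\nu=k_\nu^{-1/(2\nu)}$ we have $k_{\nu+1}^{-1/(2\nu)}=b_{\nu+1}^{1+1/\nu}$, and this is at least $\frac12b_{\nu+1}$ unless $b_{\nu+1}<2^{-\nu}$.

*(b) Stieltjes transforms.* For a fixed integer $k\ge1$, a measure $\mu$ on $(0,\infty)$ is determined by the integrals $\int(u+t^2)^{-k}d\mu(t)$, $u>0$, provided they are finite. To see this, write $(k-1)!\,(u+t^2)^{-k}=\int_0^\infty s^{k-1}e^{-su}e^{-st^2}ds$ and use uniqueness of the Laplace transform twice.

*(c) Pick functions.* By a Pick function we mean a function $g$ which is holomorphic on $\mathbb C\setminus(-\infty,0]$, is real on $(0,\infty)$, and has non-negative imaginary part in the upper half plane. By Nevanlinna's formula [5],

$$g(u)=\alpha+\beta u+\int_{[0,\infty)}\Big(\frac{s}{1+s^2}-\frac1{u+s}\Big)d\mu(s)$$

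with $\alpha$ real, $\beta\ge0$ and $\mu$ a positive measure. With $M_k=\int(1+s)^{-k}d\mu(s)$, the Cauchy–Schwarz inequality gives

$$S(g):=2g'(1)g'''(1)-3g''(1)^2=12\big((\beta+M_2)M_4-M_3^2\big)\ge0 .$$

Equality requires that $\mu=0$, or else that $\beta=0$ and $\mu$ is a point mass. Hence, if $S(g)=0$ and $g(0+)=0$, then either $g(u)=\beta u$ or $g(u)=ru/(u+\tau^2)$ with $r,\tau>0$.

*(d) Pointwise versions.* Let $H=\{z\mid\operatorname{Re}z>0\}$, and let $X:H\to L_2(m)$ be holomorphic and real on the positive axis. Expand $X$ in powers of $(z-1)/(z+1)$. The coefficients $f_k$ are real and satisfy $\sum\|f_k\|_2s^k<\infty$ for $0<s<1$. Hence, outside one null set, $\sum|f_k(\omega)|s^k<\infty$ for all such $s$.

We may therefore assume that $z\mapsto X(z)(\omega)$ is holomorphic for every $\omega$, and that $X(\bar z)=\overline{X(z)}$. Pointwise derivatives agree almost everywhere with $L_2$-derivatives.

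## III. A connection between triangular discriminations and $L_p$-distances

The whole distribution of $\Phi P-\Phi Q$ can be computed.

**Theorem 1:** For any distributions $P$ and $Q$ over $A$ and any Borel function $\phi\ge0$ with $\phi(0)=0$,

$$\int\phi(\Phi P-\Phi Q)\,d\lambda=\sum_{i=1}^n(p_i+q_i)\int_0^\infty\phi\Big(\frac{\theta(p_i,q_i)}{1+v^2}\Big)dv. \tag{7}$$

In particular, (3) holds for every real $\nu>\frac14$, and $\Phi$ is a tame joint representation.

*Proof:* Consider one letter, with probabilities $x$ and $y$, not both zero. Put

$$v(t)=\frac{t-xy/t}{x+y}.$$

For every even Borel function $G\ge0$ we have the Cauchy–Schlömilch formula

$$\int_0^\infty G(v(t))\,dt=(x+y)\int_0^\infty G(v)\,dv. \tag{8}$$

This is trivial if $xy=0$. Otherwise, $u=t-xy/t$ maps $(0,\infty)$ bijectively onto $\mathbb R$, with $dt=\frac12\big(1+u/\sqrt{u^2+4xy}\big)du$. Adding the contributions from $u$ and $-u$ gives (8).

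Next, multiplying out shows that

$$(x^2+t^2)(y^2+t^2)=t^2(x+y)^2\big(1+v(t)^2\big). \tag{9}$$

Therefore

$$\frac{x^2}{x^2+t^2}-\frac{y^2}{y^2+t^2}=\frac{t^2(x^2-y^2)}{(x^2+t^2)(y^2+t^2)}=\frac{\theta(x,y)}{1+v(t)^2}.$$

Apply (8) and sum over the letters to get (7). The choice $\phi(w)=|w|^{2\nu}$ gives (3). ∎

As a corollary, the linear inequalities for a fixed order reduce to inequalities on the real line.

**Theorem 2:** Let $\nu>\frac14$, and let $(c_{jk})$ be a real $N\times N$ matrix. Then $\sum c_{jk}\Delta_\nu(P_j,P_k)\ge0$ for all distributions $P_1,\dots,P_N$ over $A$ if and only if $\sum c_{jk}|x_j-x_k|^{2\nu}\ge0$ for all real $x_1,\dots,x_N$.

*Proof:* For sufficiency, take $x_j=\Phi P_j(i,t)$ and integrate. For necessity, take $P_j=(\frac12+\varepsilon x_j,\frac12-\varepsilon x_j,0,\dots,0)$. Then $\varepsilon^{-2\nu}\Delta_\nu(P_j,P_k)\to2|x_j-x_k|^{2\nu}$ as $\varepsilon\downarrow0$. ∎

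For example, for $s>0$ the kernel $|x-y|^s$ is negative definite precisely when $s\le2$, cf. Schoenberg [12]. Among the orders $\nu>\frac14$, the negative definite $\Delta_\nu$ are thus those with $\nu\le1$.

For $\nu\ge1$ we get the quadrilateral inequality

$$\Delta_\nu(P_1,P_3)+\Delta_\nu(P_2,P_4)\le4^{\nu-1}\sum_{j=1}^4\Delta_\nu(P_j,P_{j+1}), \tag{10}$$

where $P_5=P_1$. Its real counterpart holds for $\nu=1$, the difference of the two sides being $(x_1-x_2+x_3-x_4)^2$. It follows for $\nu>1$ by taking $\nu$'th powers and using convexity. The numbers $1,0,-1,0$ show that the constant in (10) is best possible.

## IV. Uniqueness of the representation

From $\Phi$ one obtains other joint representations by translation, by changes of sign, and by placing multiples of $\Phi$ side by side. For $n\ge3$, every tame joint representation arises in this way.

**Theorem 3:** Let $n\ge3$, and let $T$ be a tame joint representation. Then there exist measurable functions $f,r:\Omega\to\mathbb R$ and $(\iota,\tau):\Omega\to A\times(0,\infty)$, and a measure $\rho$ on $(0,\infty)$, with the following properties. For every $P$,

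$$TP=f+r\cdot\frac{p_\iota^2}{p_\iota^2+\tau^2}\quad\text{a.e.}, \tag{11}$$

and $(\iota,\tau,|r|)$ maps the restriction of $m$ to $\{r\ne0\}$ onto $\lambda\otimes\rho$.

Conversely, any map of this form, with $\rho\neq0$ having finite moments of orders $1,2,\dots$, is a joint representation. Its constants are

$$\kappa_\nu=\gamma_\nu\int s^{2\nu}\,d\rho(s). \tag{12}$$

The proof rests on three lemmas. The first separates the letters.

**Lemma 1:** Let $n\ge3$, and let $T$ be a joint representation. There exist a function $f$ and holomorphic maps $X_1,\dots,X_n:H\to L_2(m)$, real on the positive axis, such that $TP=f+\sum X_i(p_i)$, where $X_i(0)=0$. For almost every $\omega$, at most one of the functions $X_i(\cdot)(\omega)$ is not identically zero. Moreover, each $X=X_i$ satisfies

$$\int|X(x)-X(y)|^{2\nu}dm=\kappa_\nu\,\delta_\nu(x,y);\qquad 0\le x,y\le\tfrac12,\quad \nu=\tfrac12,1,2,\dots. \tag{13}$$

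*Proof:* Fix a distribution $P_0$. By (3) and (4) with $\nu=1$, and by polarization, the assignment $\Phi P-\Phi P_0\mapsto TP-TP_0$ multiplies inner products by $\kappa_1/\gamma_1$. Extend it linearly to the closed span, and by zero on the orthogonal complement. After complexification this gives an operator $U:L_2(\lambda)\to L_2(m)$ with $\|U\|^2=\kappa_1/\gamma_1$.

Let $F_i(z)$ be the function which equals $z^2/(z^2+t^2)$ on $\{i\}\times(0,\infty)$ and vanishes elsewhere. Locally uniformly in $z\in H$, it is dominated by a multiple of $(1+t^2)^{-1}$. So $F_i:H\to L_2(\lambda)$ is holomorphic. Put $X_i=UF_i$ and $f=TP_0-U\Phi P_0$. Then $TP=f+\sum X_i(p_i)$, and $\|X_i(x)\|_2^2\le\kappa_1x$ for all $x>0$.

We now use the variational distance. Let $P$ be strictly positive, and let $u$ and $v$ be vectors with coordinate sum $0$ such that $u_lv_l\ge0$ for all $l$. For small $\varepsilon>0$,

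$$V(P-\varepsilon u,P+\varepsilon v)=V(P-\varepsilon u,P)+V(P,P+\varepsilon v).$$

By (4) and the condition for equality in the triangle inequality in $L_1$, the product of $TP-T(P-\varepsilon u)$ and $T(P+\varepsilon v)-TP$ is non-negative a.e. Write $d_l=X_l'(p_l)(\omega)$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ through a sequence, we find that $(\sum u_ld_l)(\sum v_ld_l)\ge0$ a.e. With $u$ and $v$ differences of unit vectors, this says that

$$(d_i-d_j)(d_k-d_l)\ge0\quad\text{whenever } i\ne l \text{ and } j\ne k .$$

Using rational $P$ and continuity, we may choose the exceptional null set independently of $P$. Fix $\omega$ outside it.

The case $k=i$ shows that $d_1,\dots,d_n$ take at most two values. The case of four distinct indices shows that two different values cannot both occur twice. So all the $d_l$, except at most one, are equal. The open simplex is therefore covered by the $n$ relatively closed sets

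$$Z_i=\{P\mid d_j=d_k\text{ for all } j,k\ne i\}.$$

One of them has an interior point. Near that point the probabilities $p_j$, $j\ne i$, vary independently, and there are at least two of them. Hence each $X_j'(\cdot)(\omega)$ with $j\ne i$ is constant on an interval, and $X_j(\cdot)(\omega)$ is affine on $H$.

On the measurable set where $X_j(\cdot)(\omega)$ is affine, both of its coefficients vanish a.e. This follows from $\|X_j(x)\|_2^2\le\kappa_1x$ by letting first $x\to\infty$ and then $x\to0$. Thus, almost everywhere, at most one $X_i(\cdot)(\omega)$ is non-zero.

Finally, fix $x,y,\nu$ as in (13), and let $e_i$ be the left side minus the right side of (13) for $X=X_i$. Let $P$ give the masses $x$, $y$, $1-x-y$ to three distinct letters $i,j,k$, and let $Q$ give them the masses $y$, $x$, $1-x-y$. Since $X_i$ and $X_j$ have disjoint supports, (4) gives $e_i+e_j=0$. This holds for all $i\ne j$, and $n\ge3$, so every $e_i$ is $0$. ∎

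We wish to continue (13) to complex arguments. So far we only know that $X(z)$ is square integrable for such arguments. The next lemma uses all integer orders together to supply the missing integrability.

**Lemma 2:** Let $X:H\to L_2(m)$ be holomorphic and real on the positive axis, put $X(0)=0$, and assume (13). Then every power $X^j$, $j\ge1$, is a holomorphic map from $H$ into $L_2(m)$.

*Proof:* The function $x(w)=\frac14(1+w)/(1-w)$ maps the unit disc onto $H$, and it maps $[-\frac13,\frac13]$ onto $[\frac18,\frac12]$. Fix $0<\eta\le\frac13$ and define $L>0$ by $\cosh L=1/\eta$. Then $\xi(\varphi)=x(\eta\cos\varphi)$ maps the strip $|\operatorname{Im}\varphi|<L$ into $H$.

By (13), $X$ is continuous from $[0,\frac12]$ into $L_{2j}(m)$. Thus $X^j$ is continuous into $L_2(m)$, and the coefficients

$$c_{j,k}=\frac1\pi\int_0^\pi X(\xi(\varphi))^j\cos k\varphi\,d\varphi$$

are, for each $j$, bounded in $L_2(m)$. Define their rates of decay by

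$$\ell_j=\liminf_{k\to\infty}\Big(-\frac1k\log\|c_{j,k}\|_2\Big)\in[0,\infty].$$

We claim that $\ell_j\ge L$ for every $j\ge1$.

Let $\nu\ge1$ be an integer, and insert $x=\xi(\varphi)$, $y=\xi(\psi)$ in (13). The right side extends to a periodic holomorphic function on $|\operatorname{Im}\varphi|,|\operatorname{Im}\psi|<L$. Expand the left side by the binomial formula, and take the coefficient of $\cos k\varphi\cos k\psi$ for $k\ge1$. The two extreme terms depend on one variable only and drop out. For every $\ell<L$ we obtain

$$\sum_{j=1}^{2\nu-1}(-1)^j\binom{2\nu}{j}\langle c_{j,k},c_{2\nu-j,k}\rangle=O(e^{-2\ell k})\quad\text{as }k\to\infty .$$

The middle term is a non-zero multiple of $\|c_{\nu,k}\|_2^2$. Estimating the other terms by the Cauchy–Schwarz inequality, we get

$$2\ell_\nu\ge\min\Big(2L,\ \min_{1\le j<\nu}(\ell_j+\ell_{2\nu-j})\Big), \tag{14}$$

where an empty minimum is $\infty$.

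Suppose that some $\ell_j$ is less than $L$. Choose $\varepsilon>0$ so small that $\min_j(\ell_j+\varepsilon j)<L$. The minimum is attained because all $\ell_j$ are non-negative. Let $\nu$ be the smallest index attaining it. Then $\ell_\nu<L$, and $\ell_j+\ell_{2\nu-j}>2\ell_\nu$ for $1\le j<\nu$. This contradicts (14) and proves the claim.

For every $\omega$, the function $X(\xi(\varphi))(\omega)^j$ is even, periodic and holomorphic in the strip. So, outside a null set, it equals $c_{j,0}+2\sum_{k\ge1}c_{j,k}\cos k\varphi$ there. The terms of this series are polynomials in $w=\eta\cos\varphi$. By the claim, the series converges in $L_2(m)$, locally uniformly for $w$ inside the ellipse with semi-axes $1$ and $\sqrt{1-\eta^2}$. As $\eta\to0$, these ellipses exhaust the unit disc. ∎

**Lemma 3:** Let $X$ be as in Lemma 2, and assume (5). Then there are measurable functions $r$ and $\tau>0$ such that, almost everywhere, $X(x)=rx^2/(x^2+\tau^2)$ for all $x\ge0$. The image under $(\tau,|r|)$ of the restriction of $m$ to $\{r\ne0\}$ is the product of Lebesgue measure and a measure $\rho$ which is determined by $\kappa_1,\kappa_2,\dots$.

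*Proof:* Lemma 2, (13) and the identity theorem show that, for $z,z'\in H$ and integers $\nu\ge1$,

$$\int\big(X(z)-X(z')\big)^{2\nu}dm=\kappa_\nu\frac{(z-z')^{2\nu}}{(z+z')^{2\nu-1}},\qquad\int X(z)^{2\nu}dm=\kappa_\nu z. \tag{15}$$

Put $Y(z)=\operatorname{Im}X(z)$. Let $z$ lie in the open first quadrant, with real part $a$ and imaginary part $b$. The choice $z'=\bar z$ gives

$$\frac1{2a}\int\Big(\frac{2a\,Y(z)}b\Big)^{2\nu}dm=\kappa_\nu=2\int X(\tfrac12)^{2\nu}dm .$$

By (a), the image of $m/(2a)$ under $2a|Y(z)|/b$ and the image of $2m$ under $|X(\frac12)|$ coincide on $(0,\infty)$. By (13), the latter measure has first moment $\kappa_{1/2}$. Hence

$$\int|Y(z)|\,dm=\kappa_{1/2}\operatorname{Im}z. \tag{16}$$

The right side of (16) is harmonic, while the integrand is subharmonic. To exploit this, consider a closed disc in the quadrant with centre $z_0$. For every $\omega$, the mean of $|Y|$ over the disc is at least $|Y(z_0)|$, with equality only if $Y$ does not change sign in the disc. By (16), the difference of these two quantities has integral $0$ with respect to $m$.

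So, for almost every $\omega$, the harmonic function $Y(\cdot)(\omega)$ changes sign in no such disc with rational centre and radius. By the maximum principle, its zero set in the quadrant is open as well as closed. It is therefore identically zero or of one sign throughout the quadrant.

Put $g(u)=X(\sqrt u)$. We have shown that, for almost every $\omega$, either $g$ or $-g$ is a Pick function. Thus $S(g)\ge0$ a.e., by (c).

On the other hand, differentiation of (15) with $\nu=1$ gives

$$\int g'(u)g'(v)\,dm=\frac{\kappa_1}{(\sqrt u+\sqrt v)^3}.$$

Apply $\partial_v^2$ and $\partial_u\partial_v$ at $u=v=1$. This yields

$$\int g'(1)g'''(1)\,dm=\tfrac9{64}\kappa_1,\qquad\int g''(1)^2\,dm=\tfrac3{32}\kappa_1 .$$

Consequently $\int S(g)\,dm=0$, and so $S(g)=0$ a.e.

We also have $g(0+)=0$ a.e., since $g$ is monotone on $(0,\infty)$ and $\|X(x)\|_2\to0$ as $x\downarrow0$. By (c), for almost every $\omega$, either $X(x)=\pm\beta x^2$ or $X(x)=rx^2/(x^2+\tau^2)$ with $r\ne0$ and $\tau>0$. On the set where the first alternative holds, $\beta=0$ a.e., because $\|X(x)\|_2^2=\kappa_1x$ for arbitrarily large $x$. On that set we put $r=0$ and $\tau=1$. The functions $r$ and $\tau$ are measurable, as they can be computed from $X(1)$ and $X(2)$.

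It remains to find their joint distribution. By (15), for $x>0$ and integers $\nu\ge1$,

$$\int r^{2\nu}\Big(\frac{x^2}{x^2+\tau^2}\Big)^{2\nu}dm=\kappa_\nu x=\frac{\kappa_\nu}{\gamma_\nu}\int_0^\infty\Big(\frac{x^2}{x^2+t^2}\Big)^{2\nu}dt .$$

By (b), every interval $B\subset(0,\infty)$ of length $0<|B|<\infty$ satisfies

$$\frac1{|B|}\int_{\{\tau\in B\}}r^{2\nu}\,dm=\frac{\kappa_\nu}{\gamma_\nu}.$$

Since $\gamma_\nu^{1/(2\nu)}\to1$, fact (a) applies to these moments. Hence the image under $|r|$ of $m/|B|$, restricted to $\{\tau\in B,\ r\ne0\}$, is a measure $\rho$ which depends only on the $\kappa_\nu$ and not on $B$. This is the asserted product form. ∎

*Proof of Theorem 3:* Apply Lemma 3 to each of the maps $X_i$ of Lemma 1. Their supports are disjoint up to null sets, and they all lead to the same measure $\rho$. On the support of $X_i$, put $\iota=i$ and take $r$ and $\tau$ from Lemma 3. Elsewhere, put $r=0$ and $\iota=\tau=1$. This gives (11) and the statement about $\lambda\otimes\rho$. The converse, including (12), follows from (3) and Tonelli's theorem. ∎

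## V. Some lower bounds

By rescaling $T$ and $m$, any joint representation can be normalized so that $\kappa_{1/2}=\kappa_1=1$. It then preserves $V$ and $\Delta$ exactly. We can now say how much the higher orders must be enlarged.

**Theorem 4:** Let $n\ge3$, and let $T$ be a joint representation with $\kappa_{1/2}=\kappa_1=1$. If $T$ is tame, then

$$\kappa_\nu\ge2^{1-2\nu}\binom{4\nu-2}{2\nu-1};\qquad\nu=2,3,\dots. \tag{17}$$

Equality holds for one such $\nu$ if and only if the measure $\rho$ of Theorem 3 is a point mass, and it then holds for all of them. This is the case for $T=2\Phi$ and $m=\lambda/\pi$.

Whether or not $T$ is tame, $\lim\kappa_\nu^{1/(2\nu)}\ge2$, and the constant $2$ is best possible. In particular, for $n\ge3$, no joint representation has all its constants equal to $1$.

*Proof:* Assume that $T$ is tame. By (6) and (12), the normalization says that $d\sigma(s)=\frac\pi2s\,d\rho(s)$ is a probability measure with mean $2$. Jensen's inequality gives

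$$\kappa_\nu=\frac2\pi\gamma_\nu\int s^{2\nu-1}d\sigma(s)\ge\frac2\pi\gamma_\nu\,2^{2\nu-1}.$$

By (6), this is (17). For $\nu\ge2$, equality holds precisely when $\sigma$ is a point mass. The statement about $2\Phi$ follows from (3).

The limit in the last part exists, as noted after (5). If it is infinite, there is nothing to prove. If it is finite, $T$ is tame and (17) applies. The $2\nu$'th root of the right side of (17) tends to $2$. ∎

## VI. Discussion

Triangular discrimination goes back to Vincze [15] and Le Cam [11], and the measures (1) are also known as Puri–Vincze divergences. Their metric property was proved in [10]. De Ponti [4] gives a more recent account of metrics obtained from $f$-divergences.

The earlier isometric representations known to us concern variational distance and Hilbert space. Christensen's argument in [13] uses the functions $s\mapsto p_ie^{-sp_i}$. The cosine transform of this function is $\Phi P(i,\cdot)$, so for $\nu=1$ the identity (3) is equivalent to his by Plancherel's theorem. That theorem gives no information about the other orders.

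The hilbertian theory of homogeneous kernels, which covers both $\Delta$ and capacitory discrimination, was developed by Fuglede [7] and by Fuglede and Topsøe [8]. It has been used for computation by Vedaldi and Zisserman [14], Abdullah et al. [1] and Connor et al. [3]. For general $\nu\ge\frac12$, the Mazur map $p_i\mapsto p_i^{1/(2\nu)}$ compares $\Delta_\nu$ with a power of an $\ell_{2\nu}$-distance. For $\nu=1$ this is the comparison with Hellinger distance in [11] and [13]. That map changes with $\nu$ and, for $\nu>\frac12$, gives only inequalities. We have not found an isometric $L_{2\nu}$-representation of the higher orders, or a uniqueness theorem like Theorem 3, in the literature.

The tools are classical. For the substitution (8) and its extensions, see Glasser [9]. The inequality $S(g)\ge0$ expresses positivity of the Schwarzian derivative and belongs to Loewner's theory of monotone matrix functions, cf. [5].

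The substitution also gives a picture of the basic identity of [13]. Capacitory discrimination is $C(P,Q)=D(P\|M)+D(Q\|M)$, where $D$ is information divergence and $M=\frac12(P+Q)$. The identity states that $C=\sum_{\nu\ge1}\Delta_\nu/(2\nu(2\nu-1))$. Consider the angle

$$\alpha(i,t)=\arctan(p_i/t)-\arctan(q_i/t).$$

By (9), $\sin\alpha=\theta/\sqrt{1+v^2}$. Hence (8) gives $\int\sin^{2\nu}\alpha\,d\lambda=\gamma_{\nu/2}\Delta_\nu$ for $\nu\ge1$. Integrating Euler's series

$$\alpha^2=\frac12\sum_{\nu=1}^\infty\frac{(2\sin\alpha)^{2\nu}}{\nu^2\binom{2\nu}\nu}$$

produces $\pi$ times Topsøe's series, term by term. Thus

$$C=\frac1\pi\int\alpha^2\,d\lambda,\qquad\tfrac12\Delta=\frac1\pi\int\sin^2\alpha\,d\lambda .$$

The inequality $\frac12\Delta\le C$ of [13] now says that a chord is no longer than its arc. The first formula amounts to a classical arctangent integral, and it recovers the known facts that $\sqrt C$ is a metric [6] and is hilbertian [8].

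Information divergence itself is a function of the difference $\Phi P-\Phi Q$. Let $P$ and $Q$ be strictly positive, and write $\theta_i=\theta(p_i,q_i)$. Then

$$D(P\|Q)=\sum_i(p_i+q_i)\big((1+\theta_i)\operatorname{artanh}\theta_i-\theta_i\big).$$

If $\sum_{k\ge2}a_k\theta^k$ is the power series of the last factor, Theorem 1 gives $D(P\|Q)=\int\phi(\Phi P-\Phi Q)\,d\lambda$ with $\phi(w)=\sum_{k\ge2}a_kw^k/\gamma_{k/2}$.

Neither variational distance nor the collection of higher orders can be omitted from Theorem 3. For the map $p_it/(p_i^2+t^2)$, differences equal $\theta v/(1+v^2)$. This bounded map therefore satisfies (4) for $\nu=1,2,\dots$, but it is not monotone in $p_i$. The bounded map $e^{-t/p_i}$ satisfies (4) for $\nu=\frac12$ and $\nu=1$. Neither map has the form (11).

We do not know whether Theorem 3 holds for a two-letter alphabet, or without the growth condition (5). Theorems 1 and 2 need neither assumption.
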